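# Markov Parameter Identification with an Unknown Spectral Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the recovery of all Markov parameters of a stable Single Input Single Output (SISO) Linear Time-Invariant (LTI) system with real poles from the first $T$ of them. If the poles are known to lie in $[-\rho,\rho]$, Chebyshev extrapolation makes the error decay at the exponential rate $\operatorname{arccosh}(1/\rho)$. We determine what is possible when neither $\rho$ nor the size of the residues is known. An explicit nonlinear algorithm retains the fraction $\kappa_*=0.5808\ldots$ of this rate for all $\rho$ simultaneously, and no algorithm retains more. This follows from a characterization of all attainable rate profiles. Linear algorithms retain no positive fraction, and we compute their exact loss on every range $\rho\le\bar\rho<1$. An error bound for noisy Markov parameters is also given.

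## 1. Introduction

The Markov parameters of an LTI system determine its input-output behavior, but an experiment of length $T$ reveals only $T$ of them. The estimation of these from sample trajectories is well understood (Oymak and Ozay, 2019; Zheng and Li, 2021). To obtain a complete model, one must also supply the remaining ones.

The simplest choice is to set them to zero (Tu et al., 2017). For a system of spectral radius $\rho$, the error then decays at the rate $\log(1/\rho)\approx1-\rho$. A second choice is realization (Ho and Kalman, 1966), which is exact once $T$ reaches twice the system order. For systems of higher order it amounts to Padé approximation, which can diverge when the residues change sign (Stahl, 1985). Neither method needs to know $\rho$.

Li and Mo (2023) propose a third choice for systems with real poles. They estimate each later Markov parameter by a linear combination of the first $T$, with coefficients obtained by uniform approximation of a monomial on $[-\rho,\rho]$. The resulting rate is of order $\sqrt{1-\rho}$, regardless of the system order. The same mechanism underlies Padé-type approximation (Brezinski, 1980) and the acceleration of series (Cohen et al., 2000). Sharp extrapolation bounds are also known for analytic and completely monotone functions in a prescribed class (Demanet and Townsend, 2019; Brown and Grabovsky, 2024).

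However, the Chebyshev coefficients depend on $\rho$, which is a property of the system being identified. We therefore ask: *how much of the acceleration survives when $\rho$ is unknown?*

Related questions have been studied in other settings. Partington (1992) shows that robustly convergent identification from noisy frequency data requires nonlinear algorithms. In statistics, Lepski (1990) shows that adaptation can have an unavoidable cost. Cai and Low (2004, 2005) show that nonlinear estimation over several convex classes is governed by pairs of classes, and linear estimation by their convex hull. We borrow this viewpoint. The qualitative obstruction that we find for linear methods is the one known for fast decreasing polynomials (Ivanov and Totik, 1990), and our tools come from weighted potential theory (Saff and Totik, 1997). To our knowledge, the question above has not been considered, and none of these works determines its answer.

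The contributions of this paper are the following:

- We characterize all functions of $\rho$ that a single estimator can attain as its convergence rate, and give an explicit algorithm that attains each of them.
- We show that ignorance of $\rho$ multiplies the required number of Markov parameters by exactly $1/\kappa_*=1.7217\ldots$, asymptotically and in the worst case over $\rho$.
- For linear estimators and $\rho\le\bar\rho$, we find the corresponding factor in closed form. It diverges like $\frac1\pi\log\frac1{1-\bar\rho}$.

Section 2 formulates the problem. Section 3 presents the algorithm and the optimality results for exact data, and Section 4 treats noisy data. Section 5 evaluates the rates numerically, and Section 6 concludes. The proofs are in the appendices.

## 2. Problem Formulation

We consider the SISO system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,$$
with zero-mean noise $w_t,v_t$ and Markov parameters $H_k=CA^{k-1}B$.

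**Assumption 1.** $A$ is diagonalizable over $\mathbb R$, with eigenvalues in $(-1,1)$.

The transfer function can then be written, with distinct real poles $\lambda_j$, as
$$G(z)=\sum_{k\ge1}H_kz^{-k}=\sum_{j=1}^n\frac{c_j}{z-\lambda_j}.$$
Following Li and Mo (2023), we measure its size by $C_m(G)=\sum_j|c_j|$. Let $\mathcal S_\rho$ be the set of such $G$, of any finite order, with poles in $[-\rho,\rho]$. We write $\|p\|_{\infty,\rho}=\max_{[-\rho,\rho]}|p|$, and $\mathcal T_d$ for the Chebyshev polynomial of degree $d$.

An *estimator* consists of one map for each $T$, taking $(H_1,\dots,H_T)$ to a series $\hat G=\sum_{k\ge1}\hat H_kz^{-k}$. It is given none of $n$, $\rho$ and $C_m(G)$. It is *linear* if these maps are linear. Its worst-case error and its rate are
$$e_T(\rho)=\sup_{0\ne G\in\mathcal S_\rho}\frac{\|G-\hat G\|}{C_m(G)},\qquad \operatorname{rate}(\rho)=\liminf_{T\to\infty}\frac{-\log e_T(\rho)}{T}.\tag{1}$$

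**Remark 1.** We prove the upper bounds in the $\ell_1$ norm of the coefficient sequence and the lower bounds in its $\ell_\infty$ norm. The norm in (1) may therefore be either of these, or the $\mathcal H_2$ or $\mathcal H_\infty$ norm, which lie between them.

The benchmark is the classical Chebyshev rate, which is optimal when $\rho$ is known:
$$g(\rho)=\operatorname{arccosh}\frac1\rho=\int_\rho^1\frac{dx}{\sqrt{x^2-\rho^2}},\qquad g(\rho)\sim\sqrt{2(1-\rho)}\quad(\rho\to1).$$
Let $I\subseteq(0,1)$ be nonempty. An estimator *attains* a profile $r:I\to[0,\infty)$ if $\operatorname{rate}(\rho)\ge r(\rho)$ on $I$. Its *efficiency* on $I$ is $\inf_{\rho\in I}\operatorname{rate}(\rho)/g(\rho)$.

**Problem 1.** Find all attainable profiles, and the largest efficiency of general and of linear estimators.

**Remark 2.** The uniform bound printed in Li and Mo (2023) has rate $2\sqrt{\log(1/\rho)}$, which exceeds $g(\rho)$ near $\rho=1$. The discrepancy comes from a missing factor $2$ in the approximation estimate quoted there. For approximating $x^m$ in degree $d$, the estimate is $2e^{-d^2/(2m)}$ (Sachdeva and Vishnoi, 2014). We use neither bound.

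## 3. Identification Algorithm in the Noise-Free Case

In this section $H_1,\dots,H_T$ are exact. The algorithm uses an even $T\ge2$ and discards the last sample if $T$ is odd.

We first build one candidate model for each trial radius $s$. For a polynomial $q=\sum_{t<T}q_t\lambda^t$, put $\langle H,q\rangle=\sum_{t<T}q_tH_{t+1}$. Let $\zeta_j=\cos\frac{(2j-1)\pi}{2T}$ for $j=1,\dots,T$, and define
$$L_{j,s}(\lambda)=\frac1T\Big(1+2\sum_{d=1}^{T-1}\mathcal T_d(\zeta_j)\mathcal T_d(\lambda/s)\Big),\qquad G_s(z)=\sum_{j=1}^T\frac{\langle H,L_{j,s}\rangle}{z-s\zeta_j}.\tag{2}$$
The $L_{j,s}$ are the Lagrange polynomials of the nodes $s\zeta_j$. Hence $G_s\in\mathcal S_s$ reproduces $H_1,\dots,H_T$ exactly.

In particular, the data never rule out any radius. A radius that is too small shows itself only through large residues. The algorithm weighs these residues against the accuracy sought at that radius.

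> **Algorithm 1.** Input: $H_1,\dots,H_T$ and a target profile $r$ on $I$.
>
> 1. For $s\in I$, form $G_s$ by (2) and compute the score
> $$J(s)=C_m(G_s)\,\psi(s),\qquad \psi(s)=\frac{e^{-Tr(s)}}{1-s}.$$
> 2. If $J_*=\inf_IJ>0$, choose $\hat s$ with $J(\hat s)\le2J_*$ and return $\hat G=G_{\hat s}$.
> 3. If $J_*=0$, return the $\ell_1$ limit of $G_s$ along a sequence with $J(s)\to0$.

The only optimization is over the scalar $s$. The limit in the degenerate third step exists for all profiles used below.

### 3.1 Performance Analysis

For $0<a\le\xi\le b<1$, define
$$f(x)=\left|\frac{x^2-\xi^2}{(x^2-a^2)(x^2-b^2)}\right|^{1/2},\qquad R_{\rm out}=\int_b^1f\,dx,\qquad R_{\rm in}=R_{\rm out}+\int_a^\xi f\,dx.\tag{3}$$
We call a profile $r$ *admissible* if, for all $a\le b$ in $I$, there is $\xi\in[a,b]$ such that
$$r(a)\le R_{\rm in}\quad\text{and}\quad r(b)\le R_{\rm out}.\tag{4}$$
For $a=b$, this says that $r(a)\le g(a)$. The following theorem is proved in Appendix A.

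**Theorem 1.** *A profile is attainable if and only if it is admissible. If $r$ is admissible, then for every even $T\ge 2$, every $\rho\in I$ and every $G\in\mathcal S_\rho$, Algorithm 1 satisfies*
$$\sum_{k\ge1}|H_k-\hat H_k|\le M_T\,\frac{C_m(G)}{1-\rho}\,e^{-Tr(\rho)},\qquad M_T=30T^2(3+2\log T).\tag{5}$$

**Remark 3.** Using a conservative bound on the radius is costly. If $a<b$ and $r(b)=g(b)$, then (4) forces $\xi=a$, and hence $r(a)\le g(b)$. Thus an estimator that is rate-optimal on $\mathcal S_b$ has no better rate on any smaller class. This applies, in $\ell_\infty$, to the estimator of Li and Mo (2023) tuned to $b$.

To state the optimal efficiency, let
$$\Phi(\kappa)=\int_\kappa^1\sqrt{\frac{u^2-\kappa^2}{1-u^2}}\,du=E\big(\sqrt{1-\kappa^2}\big)-\kappa^2K\big(\sqrt{1-\kappa^2}\big),$$
where $K$ and $E$ are the complete elliptic integrals as functions of the modulus. The function $\Phi$ decreases continuously from $1$ to $0$ on $[0,1]$, so it has a unique fixed point
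$$\kappa_*=\Phi(\kappa_*)=0.5808\ldots$$
The next theorem is proved in Appendix B.

**Theorem 2.** *The largest efficiency on $(0,1)$ is $\kappa_*$. More precisely:*

1. *The profile $r=\kappa_*g$ is admissible on $(0,1)$. With this profile, Algorithm 1 has no tuning parameter and satisfies (5) for every system obeying Assumption 1.*
2. *For every $\kappa>\kappa_*$ and $\beta>0$, there are radii $a<b$ such that every estimator has $\operatorname{rate}(a)<\kappa g(a)$ or $\operatorname{rate}(b)<\kappa g(b)$. This remains true if the supremum in (1) is restricted to systems of order at most $T+2$ with $1\le C_m(G)\le e^{\beta T}$.*

**Remark 4.** The loss occurs only when $\rho$ and $C_m$ are both unknown. Suppose a bound $\bar C\ge C_m(G)$ is given, and return $G_s$ for the smallest $s\ge1/T$ with $C_m(G_s)\le(1+\frac2\pi\log T)\bar C$. For $T\ge1/\rho$, inequality (A.5) gives $s\le\rho$. Then (A.4), with $a=b=\rho$ and $r(\rho)=g(\rho)$, bounds the error by $M_T\bar Ce^{-Tg(\rho)}/(1-\rho)$. This covers positive residues, for which $C_m=H_1$.

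Knowing $C_m$ within a factor $e^{o(T)}$ therefore gives efficiency $1$. Knowing it within a factor $e^{\beta T}$ gives only $\kappa_*$, however small $\beta>0$ is.

### 3.2 Linear Estimators

A general estimator is limited only by pairs of systems with the same data, which is why (4) involves two radii. A linear estimator must serve all radii with one polynomial. Appendix C determines the resulting loss.

**Theorem 3.** *For $0<\bar\rho<1$, the largest efficiency of a linear estimator on $(0,\bar\rho]$ is $1/\Pi(\bar\rho)$, where*
$$\Pi(\bar\rho)=\frac{2}{\pi g(\bar\rho)}\int_{\bar\rho}^1\frac{K(s)}{s\sqrt{1-s^2}}\,ds.\tag{6}$$
*As $\bar\rho\to1$, $\Pi(\bar\rho)=\frac1\pi\log\frac{8e^2}{1-\bar\rho}+o(1)$. In particular, no linear estimator has positive efficiency on $(0,1)$.*

## 4. Identification in the Noisy Scenario

We now give the algorithm estimates $\tilde H_t$ in place of $H_t$.

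**Assumption 2.** $\mathbb E(\tilde H_t-H_t)^2\le\Sigma/N$ for $t=1,\dots,T$.

This holds for the average of $N$ independent impulse experiments with output variance at most $\Sigma$. The errors may be correlated across $t$. The algorithm is unchanged and does not need $\Sigma$. The following theorem is proved in Appendix D.

**Theorem 4.** *Let $r$ be admissible, $T$ even, $\rho\in I$ and $G\in\mathcal S_\rho$. Apply Algorithm 1 to $\tilde H_1,\dots,\tilde H_T$, with any measurable selection of $\hat s$. Then*
$$\Big(\mathbb E\|G-\hat G\|_{\ell_1}^2\Big)^{1/2}\le M_T\frac{e^{-Tr(\rho)}}{1-\rho}\left[C_m(G)+2\sqrt{\frac\Sigma N}\left(\frac{1+\sqrt{1+\rho^2}}{\rho}\right)^{T}\right].$$

**Remark 5.** The noise-free guarantee is recovered, up to a constant, when $N$ is exponentially large in $T$. We do not claim that Theorem 4 is optimal for smaller $N$.

## 5. Numerical Results

Table 1 lists $\log(10)/\text{rate}$, the asymptotic number of additional Markov parameters needed for each decimal digit of accuracy. The entries are evaluations of the formulas above, not simulations.

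**Table 1.** Markov parameters per digit of accuracy.

| Method | Prior knowledge | $\rho=0.8$ | $0.95$ | $0.99$ | $0.999$ |
|---|---|---|---|---|---|
| Chebyshev | exact $\rho$ | 3.3 | 7.1 | 16.2 | 51.5 |
| Chebyshev | $\rho\le0.999$ | 51.5 | 51.5 | 51.5 | 51.5 |
| Most efficient linear | $\rho\le0.999$ | 11.6 | 24.9 | 56.7 | 180 |
| Truncation | none | 10.3 | 44.9 | 229 | 2301 |
| Algorithm 1, $r=\kappa_*g$ | none | 5.7 | 12.3 | 27.9 | 88.6 |

The factor $\Pi(\bar\rho)$ is approximately $2.26$, $2.77$ and $3.50$ for $\bar\rho=0.95$, $0.99$ and $0.999$. Each exceeds the factor $1.72$ that Algorithm 1 achieves without any bound on the radius.

## 6. Conclusion

For systems with real poles, the square-root acceleration of Chebyshev extrapolation does not require knowledge of the spectral radius. Without that knowledge, the optimal estimator is nonlinear and needs asymptotically $1.7217\ldots$ times as many Markov parameters. The optimal adaptive rates under heavier noise, and for complex pole regions, remain open.

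## References

Brezinski, C. (1980). *Padé-Type Approximation and General Orthogonal Polynomials*. Birkhäuser.

Brown, H.J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Buyarov, V.S. and Rakhmanov, E.A. (1999). Families of equilibrium measures in an external field on the real axis. *Sb. Math.*, 190, 791–802.

Cai, T.T. and Low, M.G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.*, 32, 552–576.

Cai, T.T. and Low, M.G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.*, 33, 2311–2343.

Cohen, H., Rodriguez Villegas, F., and Zagier, D. (2000). Convergence acceleration of alternating series. *Experiment. Math.*, 9, 3–12.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.*, 19, 297–331.

Ho, B.L. and Kalman, R.E. (1966). Effective construction of linear state-variable models from input/output functions. *Regelungstechnik*, 14, 545–548.

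Ivanov, K.G. and Totik, V. (1990). Fast decreasing polynomials. *Constr. Approx.*, 6, 1–20.

Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35, 454–466.

Li, J. and Mo, Y. (2023). Markov parameter identification via Chebyshev approximation. arXiv:2304.03024.

Oymak, S. and Ozay, N. (2019). Non-asymptotic identification of LTI systems from a single trajectory. *American Control Conference*, 5655–5661.

Partington, J.R. (1992). Robust identification in $H^\infty$. *J. Math. Anal. Appl.*, 166, 428–441.

Rivlin, T.J. (1990). *Chebyshev Polynomials*, 2nd edition. Wiley.

Sachdeva, S. and Vishnoi, N.K. (2014). Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.*, 9, 125–210.

Saff, E.B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

Stahl, H. (1985). Divergence of diagonal Padé approximants and the asymptotic behavior of orthogonal polynomials associated with nonpositive measures. *Constr. Approx.*, 1, 249–270.

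Tu, S., Boczar, R., Packard, A., and Recht, B. (2017). Non-asymptotic analysis of robust control from coarse-grained identification. arXiv:1707.04791.

Zheng, Y. and Li, N. (2021). Non-asymptotic identification of linear dynamical systems using multiple trajectories. *IEEE Control Syst. Lett.*, 5, 1693–1698.

## Appendix A. Proof of Theorem 1

Both directions use a logarithmic potential with two constant levels. We discretize it by quantiles for the upper bound and by weighted Fekete points for the lower bound. Both devices are standard (Saff and Totik, 1997). We give the details because the upper bound must be uniform in the radii.

Fix $0<a\le\xi\le b<1$, and let $S=[-a,a]\cup\{x\in\mathbb R:\xi\le|x|\le b\}$. Let $\omega_s$ denote the arcsine probability measure on $[-s,s]$.

**Lemma A.1.** *The measure $d\nu=\pi^{-1}f\,\mathbf 1_S\,dx$ is a probability measure, and $\nu\le\omega_a+\omega_b$. Its potential $V(z)=\int\log|z-x|\,d\nu(x)$ is continuous on $\mathbb C$, even, nondecreasing on $[0,\infty)$, and constant on each of $[0,a]$ and $[\xi,b]$. Moreover,*
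$$V(1)-V(a)=R_{\rm in},\qquad V(1)-V(b)=R_{\rm out}.$$

*Proof.* Take the branch of $\sqrt{z^2-s^2}$ that is holomorphic off $[-s,s]$ and asymptotic to $z$. Its boundary value from above is $i\sqrt{s^2-x^2}$ for $|x|<s$ and $\operatorname{sgn}(x)\sqrt{x^2-s^2}$ for $|x|>s$. Hence
$$\Theta(z)=\frac{\sqrt{z^2-\xi^2}}{\sqrt{z^2-a^2}\sqrt{z^2-b^2}}$$
has boundary values $-if(x)$ on $S$ and $\operatorname{sgn}(x)f(x)$ on $\mathbb R\setminus S$, apart from the points $\pm a,\pm\xi,\pm b$. Its singularities are at worst inverse square roots, and $\Theta(z)\sim1/z$ at infinity.

Collapsing the contour in Cauchy's formula onto $[-b,b]$ gives $\Theta(z)=\int d\nu(x)/(z-x)$. In particular, $\nu$ has mass one. Its density is even and belongs to $L^{3/2}$, so $V$ is even and continuous. Away from the exceptional points, $V'(x)=\operatorname{Re}\Theta(x+i0)$. This gives the remaining statements about $V$.

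Finally, $f\le(a^2-x^2)^{-1/2}$ for $|x|<a$, and $f\le(b^2-x^2)^{-1/2}$ for $\xi<|x|<b$. Thus $\nu\le\omega_a+\omega_b$. ∎

Call $P$ a *filter* if $P(z)=\prod_j(z^2-t_j)$ with all $t_j\in[0,1)$.

**Lemma A.2.** *For every even $T\ge2$, there is a filter $P$ of degree $T$ with*
$$\frac{\|P\|_{\infty,a}}{P(1)}\le30T^2e^{-TR_{\rm in}},\qquad\frac{\|P\|_{\infty,b}}{P(1)}\le30T^2e^{-TR_{\rm out}}.$$

*Proof.* Let $d=T/2$, and let $\tilde\nu$ be the image of $\nu$ under $x\mapsto x^2$. By symmetry,
$$TV(\lambda)=d\int\log|\lambda^2-t|\,d\tilde\nu(t).$$
Choose $0=t_0<\dots<t_d=b^2$ with $\tilde\nu([t_j,t_{j+1}])=1/d$, and set $P(z)=\prod_{j=0}^{d-1}(z^2-t_j)$. Since $\log(1-t)$ decreases, $P(1)\ge e^{TV(1)}$.

Fix a real $\lambda\ne0$. Put $y=\lambda^2$, $\eta=y/(4d)^2$ and $u(t)=\log\max(|y-t|,\eta)$. For $t\in[t_j,t_{j+1}]$, the difference $u(t_j)-u(t)$ is at most the negative variation of $u$ on that interval. The negative variation of $u$ on $[0,\infty)$ is $\log(y/\eta)$. Therefore
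$$\begin{aligned}\log|P(\lambda)|&\le\sum_{j=0}^{d-1}u(t_j)\le d\int u\,d\tilde\nu+\log(16d^2)\\&=TV(\lambda)+d\int_0^\eta\tilde\nu([y-\tau,y+\tau])\frac{d\tau}{\tau}+\log(16d^2).\end{aligned}\tag{A.1}$$

The image of $\omega_s$ under $x\mapsto x^2$ is the arcsine measure on $[0,s^2]$. It gives an interval of length $2\tau$ mass at most $\sqrt{2\tau}/s$. For $\tau\le\eta$, it can charge $[y-\tau,y+\tau]$ only if $s^2\ge y/2$, so this mass is at most $2\sqrt{\tau/y}$.

Since $\nu\le\omega_a+\omega_b$, we obtain $\tilde\nu([y-\tau,y+\tau])\le4\sqrt{\tau/y}$. The middle term in the last line of (A.1) is thus at most $8d\sqrt{\eta/y}=2$. Hence
$$|P(\lambda)|\le4e^2T^2e^{TV(\lambda)}\le30T^2e^{TV(\lambda)}.$$
This also holds at $\lambda=0$, where $P$ vanishes. Lemma A.1 completes the proof. ∎

**Lemma A.3.** *For all sufficiently large $T$, there are $G'\in\mathcal S_a$ and $G''\in\mathcal S_b$, of order at most $T+2$ and with the same first $T$ Markov parameters, such that*
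$$1\le C_m(G')\le(2T+3)e^{T(R_{\rm in}-R_{\rm out})},\qquad1\le C_m(G'')\le2T+3,$$
$$\|G'-G''\|_{\ell_\infty}\ge\frac{e^{-TR_{\rm out}}}{2T^2}.$$

*Proof.* Choose $x_0,\dots,x_T\in S$ to maximize $\prod_{i<j}|x_i-x_j|\prod_je^{-TV(x_j)}$. These points are distinct. Let $L_j$ be their Lagrange polynomials. Replacing $x_j$ by any $x\in S$ and using maximality gives
$$\log|L_j(x)|-TV(x)\le-TV(x_j).$$
The left side is upper semicontinuous on $\mathbb C$. It is subharmonic off $S$, including at infinity, because $\deg L_j=T$ and $\nu$ has mass one. By the maximum principle, $|L_j(1)|\le e^{T(V(1)-V(x_j))}$.

Consider the cascade of first-order lags
$$D(z)=\prod_{j=0}^T\frac{1-x_j}{z-x_j}=\sum_{j=0}^T\frac{(1-x_j)L_j(1)}{z-x_j}.$$
Its first $T$ Markov parameters vanish, and $D(1)=1$. Write $D=D_{\rm in}+D_{\rm out}$, where $D_{\rm in}$ collects the terms with $|x_j|\le a$. Then
$$C_m(D_{\rm in})\le2(T+1)e^{TR_{\rm in}},\qquad C_m(D_{\rm out})\le2(T+1)e^{TR_{\rm out}}.$$
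Splitting the sum of the Markov parameters of $D$ at index $T^2$ gives
$$1=D(1)\le T^2\|D\|_{\ell_\infty}+\frac{C_m(D)\,b^{T^2}}{1-b}.$$
The last term tends to zero, so $\|D\|_{\ell_\infty}\ge1/(2T^2)$ for large $T$.

Pick $x_*\in[-a,a]$ different from all $x_j$. The systems
$$G'=\frac1{z-x_*}-e^{-TR_{\rm out}}D_{\rm in},\qquad G''=\frac1{z-x_*}+e^{-TR_{\rm out}}D_{\rm out}$$
have the stated properties. ∎

**Admissible profiles are attainable.** For a Laurent series at infinity, let $[\cdot]_+$ denote its polynomial part and $[\cdot]_-$ the rest. If $P$ is a filter, the coefficients of $1/P$ are nonnegative and sum to $1/P(1)$. Hence, for any such series $D$,
$$\|D\|_{\ell_1}\le\|PD\|_{\ell_1}/P(1).\tag{A.2}$$
For $G\in\mathcal S_\rho$, we also have
$$[PG]_-=\sum_j\frac{c_jP(\lambda_j)}{z-\lambda_j},\qquad\|[PG]_-\|_{\ell_1}\le\frac{C_m(G)\|P\|_{\infty,\rho}}{1-\rho}.\tag{A.3}$$

Let $a\le b$ lie in $I$, and let $G'\in\mathcal S_a$ and $G''\in\mathcal S_b$ share their first $T$ Markov parameters. Take $\xi$ from (4) and $P$ from Lemma A.2. The series $P(G'-G'')$ has no polynomial part, so it equals $[PG']_--[PG'']_-$. By (A.2) and (A.3),
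$$\|G'-G''\|_{\ell_1}\le30T^2\big(C_m(G')\psi(a)+C_m(G'')\psi(b)\big).\tag{A.4}$$

Now let $G\in\mathcal S_\rho$ generate the data. Then $\langle H,L_{j,\rho}\rangle=\sum_ic_iL_{j,\rho}(\lambda_i)$. The Lebesgue function of the Chebyshev zeros satisfies $\sum_j|L_{j,\rho}|\le1+\frac2\pi\log T$ on $[-\rho,\rho]$ (Rivlin, 1990, Chapter 1). Thus
$$C_m(G_\rho)\le\Big(1+\frac2\pi\log T\Big)C_m(G).\tag{A.5}$$

If $J_*>0$, apply (A.4) to $G$ and $G_{\hat s}$, in the order of their radii. Since $J(\hat s)\le2J(\rho)$,
$$\|G-\hat G\|_{\ell_1}\le30T^2\big(C_m(G)\psi(\rho)+2J(\rho)\big)\le M_TC_m(G)\psi(\rho).$$
If $J_*=0$, then (A.4) gives $\|G_s-G_{s'}\|_{\ell_1}\le30T^2(J(s)+J(s'))$. The limit in step 3 therefore exists and does not depend on the sequence. Passing to the limit in (A.4) bounds its error by $30T^2C_m(G)\psi(\rho)$. This proves (5), so $r$ is attained.

**Attainable profiles are admissible.** Any estimator returns the same output for the two systems of Lemma A.3. By the triangle inequality, for all large $T$,
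$$e_T(a)e^{TR_{\rm in}}+e_T(b)e^{TR_{\rm out}}\ge\frac1{2T^2(2T+3)}.$$
The left side cannot decay exponentially. Therefore, for every $\xi\in[a,b]$,
$$\operatorname{rate}(a)\le R_{\rm in}\quad\text{or}\quad\operatorname{rate}(b)\le R_{\rm out}.\tag{A.6}$$

Suppose $r$ is attained. The case $a=b$ gives $r\le g$ on $I$. For $a<b$ in $I$, consider
$$X=\{\xi\in[a,b]:r(a)\le R_{\rm in}\},\qquad Y=\{\xi\in[a,b]:r(b)\le R_{\rm out}\}.$$
By (A.6), these sets cover $[a,b]$. Both are nonempty, because $R_{\rm in}=g(a)$ at $\xi=b$ and $R_{\rm out}=g(b)$ at $\xi=a$.

We have $f\le(x^2-a^2)^{-1/2}$ on $(a,\xi)$ and $f\le(x^2-b^2)^{-1/2}$ on $(b,1)$. By dominated convergence, the integrals in (3) are continuous in $\xi$, so $X$ and $Y$ are closed. Since $[a,b]$ is connected, they intersect, which is (4). ∎

## Appendix B. Proof of Theorem 2

For $a=b$, condition (4) holds because $\kappa_*<1$. For $a<b$, put $\delta=\sqrt{b^2-a^2}$ and choose
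$$\xi^2=b^2-\kappa_*^2\delta^2.$$
We bound both integrals in (3) from both sides.

On $[b,1]$, the ratio $(x^2-\xi^2)/(x^2-a^2)$ is increasing, and it equals $\kappa_*^2$ at $x=b$. Hence
$$\kappa_*g(b)\le R_{\rm out}\le\sqrt{\frac{1-\xi^2}{1-a^2}}\;g(b).\tag{B.1}$$

In the other integral, substitute $x=x(u)=\sqrt{b^2-u^2\delta^2}$. With the probability measure $d\mu=u\,du/\sqrt{1-u^2}$ on $(0,1)$, this gives
$$R_{\rm in}-R_{\rm out}=\int_{\kappa_*}^1\sqrt{\frac{u^2-\kappa_*^2}{1-u^2}}\,\frac{\delta\,du}{x(u)}=\int\sqrt{\Big(1-\frac{\kappa_*^2}{u^2}\Big)_+}\cdot\frac{\delta}{x(u)}\,d\mu(u).$$
In the last integral, the first factor has $\mu$-mean $\Phi(\kappa_*)=\kappa_*$. By the same substitution, the second has mean $\int_a^b(x^2-a^2)^{-1/2}dx=g(a/b)$.

Both factors are nondecreasing in $u$. By Chebyshev's integral inequality, the integral is at least the product of the means. Also, $\delta/x(u)\le\sqrt{1-a^2}/a=\sinh g(a)$. Thus
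$$\kappa_*g(a/b)\le R_{\rm in}-R_{\rm out}\le\kappa_*\sinh g(a).\tag{B.2}$$

**Proof of part 1.** We have
$$\cosh\big(g(b)+g(a/b)\big)\ge\cosh g(b)\cosh g(a/b)=1/a,$$
so $g(b)+g(a/b)\ge g(a)$. The lower bounds in (B.1) and (B.2) now give $R_{\rm out}\ge\kappa_*g(b)$ and $R_{\rm in}\ge\kappa_*g(a)$. This is (4).

**Proof of part 2.** Since $g(a)\to0$ as $a\to1$, we can fix $a$ with
$$\kappa_*\sinh g(a)<\min\{\kappa g(a),\beta\}.$$
Now let $b\to1$. Then $(1-\xi^2)/(1-a^2)\to\kappa_*^2$, so (B.1) gives $R_{\rm out}/g(b)\to\kappa_*$ and $R_{\rm out}\to0$. Together with (B.2), this shows that for $b$ close enough to $1$,
$$R_{\rm out}<\kappa g(b),\qquad R_{\rm in}<\min\{\kappa g(a),\beta\}.$$
The claim follows from (A.6). That alternative was derived using only the systems of Lemma A.3. They have order at most $T+2$ and, for large $T$, satisfy $1\le C_m\le e^{\beta T}$. ∎

## Appendix C. Proof of Theorem 3

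We represent $g$ as a mixture of arcsine potentials, in the manner of Buyarov and Rakhmanov (1999). The total mass of the mixture gives both bounds.

**The mixture.** Let $V_s$ be the potential of $\omega_s$, where $\omega_0$ is the unit mass at $0$. Put
$$\phi(s,\rho)=V_s(1)-V_s(\rho)=\int_{\max(s,\rho)}^1\frac{dx}{\sqrt{x^2-s^2}}.$$
Write $F(s)=\frac2\pi K(s)=\sum_{j\ge0}\gamma_j^2s^{2j}$, where $\gamma_j=4^{-j}\binom{2j}{j}$. Let $m_0$ be the positive measure on $[0,1)$ consisting of a unit atom at $0$ and the density $F'(s)$.

For $j\ge1$, Wallis' integral gives $\int_0^x2js^{2j-1}(x^2-s^2)^{-1/2}ds=x^{2j-1}/\gamma_j$. Therefore
$$\int_{[0,x)}\frac{dm_0(s)}{\sqrt{x^2-s^2}}=\sum_{j\ge0}\gamma_jx^{2j-1}=\frac1{x\sqrt{1-x^2}}=-g'(x).$$
Integrating over $x\in(\rho,1)$ yields $\int\phi(s,\rho)\,dm_0(s)=g(\rho)$.

If $\rho\le\bar\rho\le s$, then $\phi(s,\rho)=g(s)$. We may thus replace the part of $m_0$ on $(\bar\rho,1)$ by an atom at $\bar\rho$ of mass $g(\bar\rho)^{-1}\int_{\bar\rho}^1gF'\,ds$. The resulting measure $m$ on $[0,\bar\rho]$ satisfies
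$$\int\phi(s,\rho)\,dm(s)=g(\rho),\qquad0<\rho\le\bar\rho.\tag{C.1}$$
Since $g(s)F(s)\to0$ as $s\to1$, integration by parts shows that its mass is
$$F(\bar\rho)+\frac1{g(\bar\rho)}\int_{\bar\rho}^1gF'\,ds=-\frac1{g(\bar\rho)}\int_{\bar\rho}^1Fg'\,ds=\Pi(\bar\rho).$$
We abbreviate this number to $\Pi$.

**Efficiency $1/\Pi$ is attained.** Let $d=\lfloor\sqrt{T/2}\rfloor$. Choose $s_1,\dots,s_d\in(0,\bar\rho]$ whose empirical distribution converges weakly to $m/\Pi$ as $T\to\infty$. Let $P$ be the filter proportional to $\prod_{i=1}^d\mathcal T_{2d}(z/s_i)$, which has degree $2d^2\le T$. The estimate $\hat G=[PG]_+/P$ is a linear function of $H_1,\dots,H_T$.

For $|\lambda|\le\rho$, we have $|\mathcal T_{2d}(\lambda/s)|/\mathcal T_{2d}(1/s)\le2e^{-2d\phi(s,\rho)}$. Since $P(G-\hat G)=[PG]_-$, inequalities (A.2) and (A.3) give
$$e_T(\rho)\le\frac{2^d}{1-\rho}\exp\Big(-2d\sum_{i=1}^d\phi(s_i,\rho)\Big).$$
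The function $\phi(\cdot,\rho)$ is continuous on $[0,\bar\rho]$, and $2d^2/T\to1$. By (C.1), $\operatorname{rate}(\rho)\ge g(\rho)/\Pi$ on $(0,\bar\rho]$.

**No linear estimator does better.** Let $\chi$ be the harmonic measure at the point $1$ for the complement of $[-\bar\rho,\bar\rho]$ in the Riemann sphere. It is a probability measure on this interval with no atoms. Let $\Gamma\ge0$ be the Green function of the complement, extended by zero on the interval, so that $\Gamma(1,\infty)=g(\bar\rho)$. The balayage identity (Saff and Totik, 1997, Section II.4) states that, for $\zeta\in\mathbb C\setminus\{1\}$,
$$\int\log|\lambda-\zeta|\,d\chi(\lambda)=\log|1-\zeta|-g(\bar\rho)+\Gamma(\zeta,1).\tag{C.2}$$

For $s\le\bar\rho$, integrating (C.2) against $\omega_s$ gives $\int\phi(s,|\lambda|)\,d\chi=g(\bar\rho)$. By (C.1) and Tonelli's theorem,
$$\int g(|\lambda|)\,d\chi(\lambda)=\Pi\,g(\bar\rho).\tag{C.3}$$
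If $p$ is a polynomial of degree at most $T$ with $p(1)=1$, summing (C.2) over its zeros gives
$$-\frac1T\int\log|p|\,d\chi\le g(\bar\rho).\tag{C.4}$$

Suppose a linear estimator has $\operatorname{rate}\ge\kappa g$ on $(0,\bar\rho]$, with $\kappa>0$. On the system $1/(z-\lambda)$, it returns $\hat H_k=q_k(\lambda)$, where $q_k$ is a polynomial of degree less than $T$. Define
$$p_T(\lambda)=1-(1-\lambda)\sum_{k=1}^{T^2}q_k(\lambda)=\lambda^{T^2}+(1-\lambda)\sum_{k=1}^{T^2}\big(\lambda^{k-1}-q_k(\lambda)\big).$$
The first expression shows that $\deg p_T\le T$ and $p_T(1)=1$. The second shows that
$$|p_T(\lambda)|\le\bar\rho^{\,T^2}+2T^2e_T(|\lambda|),\qquad0<|\lambda|\le\bar\rho.$$
Thus $\liminf_T\big(-\frac1T\log|p_T(\lambda)|\big)\ge\kappa g(|\lambda|)$ at each such $\lambda$. Since $e_T(|\lambda|)\le e_T(\bar\rho)$, we also have $|p_T|\le1$ on the interval for large $T$. Fatou's lemma, (C.3) and (C.4) give $\kappa\Pi\le1$.

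**Asymptotics.** Substituting $u=g(s)$ in (6) gives
$$\Pi=\frac2{\pi g(\bar\rho)}\int_0^{g(\bar\rho)}K(\operatorname{sech}u)\,du.$$
Since $K(\operatorname{sech}u)=\log(4/u)+o(1)$ as $u\to0$, we obtain $\Pi=\frac2\pi\big(1+\log\frac4{g(\bar\rho)}\big)+o(1)$. The stated expansion follows from $g(\bar\rho)^2\sim2(1-\bar\rho)$. ∎

## Appendix D. Proof of Theorem 4

Put $\varepsilon_t=\tilde H_t-H_t$, $\sigma=\sqrt{\Sigma/N}$ and $h=(1+\sqrt{1+\rho^2})/\rho\ge1+\sqrt2$. Let $\Delta\in\mathcal S_\rho$ be the model (2) built from $\varepsilon_1,\dots,\varepsilon_T$ with $s=\rho$.

The noisy data are the exact first $T$ Markov parameters of $G+\Delta\in\mathcal S_\rho$. By Theorem 1,
$$\|G-\hat G\|_{\ell_1}\le M_T\psi(\rho)\big(C_m(G)+C_m(\Delta)\big)+\|\Delta\|_{\ell_1}.\tag{D.1}$$

The absolute values of the coefficients of $\mathcal T_d(\lambda/\rho)$ sum to $|\mathcal T_d(i/\rho)|\le h^d$. From (2), $C_m(\Delta)\le2\sum_{d<T}|\langle\varepsilon,\mathcal T_d(\cdot/\rho)\rangle|$. Minkowski's inequality then gives
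$$\big(\mathbb E\,C_m(\Delta)^2\big)^{1/2}\le2\sigma\sum_{d<T}h^d\le\sqrt2\,\sigma h^T.$$

Next, let $P$ be the filter proportional to $\mathcal T_T(z/\rho)$. The product $P\Delta$ is a polynomial, so it equals $[P\sum_{t\le T}\varepsilon_tz^{-t}]_+$. By (A.2),
$$\|\Delta\|_{\ell_1}\le\frac{h^T}{\mathcal T_T(1/\rho)}\sum_{t\le T}|\varepsilon_t|\le2h^Te^{-Tg(\rho)}\sum_{t\le T}|\varepsilon_t|.$$
Since $r\le g$ and $2T\le M_T/2$, the root mean square of $\|\Delta\|_{\ell_1}$ is at most $\frac12M_T\psi(\rho)\sigma h^T$. Substituting both estimates into (D.1) and using $\sqrt2+\frac12<2$ proves the theorem. ∎
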